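# Necessary and sufficient conditions for the consistency of i.i.d. bootstrap methods for degenerate U- and V-statistics of degree two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the i.i.d. resampling schemes that consistently estimate the law of a degenerate U-statistic of degree two with a square-integrable kernel and i.i.d. data. Both the resampling law and the bootstrap kernel may depend on the data, and this kernel need not be continuous, integrable or degenerate. If finite arrays of bootstrap kernel values converge in law to their population counterparts, consistency is equivalent to three explicit conditions on a truncated kernel. Under mild assumptions on the diagonal, the same criterion settles the case of V-statistics. For U-statistics the convergence assumption can be removed as well: four explicit conditions are then equivalent to consistency at two resample sizes $n$ and $\lfloor\tau n\rfloor$, $0<\tau<1$. In this generality one resample size does not suffice.

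*AMS subject classifications:* primary 62G09, 62F40; secondary 60F05.

*Keywords:* Bootstrap; Consistency; Necessary conditions; U-statistics; V-statistics.

## 1. Introduction

The null distribution of a quadratic test statistic usually involves the unknown spectrum of an integral operator, so critical values are commonly found by resampling. For degenerate U-statistics, Arcones and Giné [1] and Dehling and Mikosch [2] justified a recentred form of Efron's bootstrap. Leucht and Neumann [3] allowed a general resampling law and a kernel with an estimated parameter. Besides convergence of this law and of the parameter, they required almost everywhere continuity of the kernel, exact degeneracy under the resampling law, and convergence of its second moment.

Later work covers weakly dependent data (Leucht [4]) and parameters that are re-estimated from the resample (Brück, Reimoser and Baier [5]). Most recently, Barthel and Jentsch [6] obtained limit theorems and bootstrap consistency for generalized U-statistics whose kernels and laws vary with the sample size. They assume strong $L^2$-convergence of the normalized Hoeffding projections. All these results give sufficient conditions.

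Converse results are known in related settings. Giné and Zinn characterized the validity of Efron's bootstrap for empirical processes [7]. They also showed that degeneracy and square integrability are necessary for the limit theorem for a *fixed* kernel and a *fixed* law [8]. Nourdin and Poly [9] studied convergence in law within the second Wiener chaos. Peccati and Thäle [10] characterized Gamma limits of double Poisson integrals under assumptions that include uniform integrability of fourth powers. We are not aware of a converse for general resampling schemes, where the kernel and the law change with $n$ and moments need not exist.

In this paper we give necessary and sufficient conditions for statistics of degree two and conditionally i.i.d. resamples. Theorem 2.1 retains only one consequence of the bootstrap assumptions of [3], namely that finite arrays of kernel values converge in law. It shows that consistency is then equivalent to three conditions on a truncated kernel. Theorem 2.2 makes no convergence assumption and characterizes consistency at two proportional resample sizes. Theorem 2.3 carries Theorem 2.1 over to V-statistics, under mild assumptions on the diagonal.

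The coupling used in [2,3] cannot give necessity. We show instead that convergence in law can always be upgraded to convergence of all moments by changing the kernel on a negligible set. The symmetrization and sectionwise truncation in this step follow ideas of Giné and Zinn [8] and Latała and Zinn [11]. For Theorem 2.2 we compare fourth moments at the two sample sizes, using an expansion as in de Jong [12]. One term in this expansion has no fixed sign, and we remove it by a change of measure. Sufficiency rests on the standard Lindeberg replacement for quadratic forms; see Rotar' [13] and, for a recent version, Cai and Hu [14].

Section 2 contains the general results. In Section 3 we apply them to a test of symmetry in which the bootstrap kernel has infinite variance. The proofs are collected in Section 4.

## 2. Exact conditions for bootstrap consistency of U- and V-statistics

On the original statistic we impose the usual assumption.

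**(A1)** $X_1,X_2,\dots$ are i.i.d. with values in a measurable space. The kernel $h$ is measurable and symmetric, $Eh(x,X_1)=0$ for almost all $x$, and $0<Eh^2(X_1,X_2)<\infty$.

Write $h_{jl}=h(X_j,X_l)$. By [15, p. 194],
$$U_n=\frac1n\sum_{1\le j\ne l\le n}h_{jl}\xrightarrow{d}Z=\sum_\nu\lambda_\nu(Z_\nu^2-1),$$
where the $Z_\nu$ are independent standard normal variables and the $\lambda_\nu$ are the eigenvalues of the integral operator with kernel $h$. The law of $Z$ is continuous and has a finite exponential moment, and $EZ^2=2\sum_\nu\lambda_\nu^2=2Eh_{12}^2$.

We begin with a nonrandom triangular scheme. For each $n$, let $X_{n1},X_{n2},\dots$ be i.i.d. with law $P_n$ on some measurable space, and let $h_n$ be any real-valued, measurable, symmetric kernel. Put
$$U_{nm}=\frac1m\sum_{1\le j\ne l\le m}h_n(X_{nj},X_{nl}).$$
Some of our results use the following assumption.

**(A2)** For every $r\ge2$, $\ (h_n(X_{nj},X_{nl}))_{j<l\le r}\xrightarrow{d}(h_{jl})_{j<l\le r}$.

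**Remark 1.** In the setting of [3], (A2) follows from the continuous mapping theorem. It also holds for merely measurable kernels if $P_n$ tends to the law of $X_1$ in total variation and $h_n\to h$ in measure. It involves neither moments nor degeneracy of $h_n$.

Let $[u]_t=\max(-t,\min(u,t))$. We truncate large kernel values and discard observations with a large influence:
$$G_n=\big\{x:\ |E[h_n(x,X_{n1})]_n|\le1,\ \ E[h_n(x,X_{n1})]_n^2\le n\big\},\qquad \bar h_n=[h_n]_n\,1_{G_n\times G_n}.$$
With $\bar h_{jl}=\bar h_n(X_{nj},X_{nl})$, our conditions are:

**(B1)** $nP_n(G_n^c)\to0$.

**(B2)** $nE\bar h_{12}\to0$ and $nE\bar h_{12}\bar h_{13}\to0$.

**(B3)** $E\bar h_{12}^2\to Eh_{12}^2$.

**(B4)** $n^{-1}E\bar h_{12}^2\bar h_{13}^2\to0$, and $E\bar h_{12}\bar h_{23}\cdots\bar h_{r1}\to\sum_\nu\lambda_\nu^r$ for every $r\ge3$.

**Lemma 2.1.** *Assume (A1).*

*(i) If (B1)–(B4) hold, then $U_{nm_n}\xrightarrow{d}Z$ whenever $m_n/n$ is bounded away from $0$ and $\infty$.*

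*(ii) Under (A2), $U_{nn}\xrightarrow{d}Z$ if and only if (B1)–(B3) hold. In that case (B4) holds too.*

*(iii) If $U_{nn}\xrightarrow{d}Z$ and $U_{n\lfloor\tau n\rfloor}\xrightarrow{d}Z$ for some $\tau\in(0,1)$, then (B1)–(B4) hold.*

We now turn to the bootstrap. Given $X_1,\dots,X_n$, let $X_1^*,X_2^*,\dots$ be i.i.d. with a law $\widehat P_n$ that depends measurably on the data. Let $\widehat h_n$ be a real symmetric kernel, jointly measurable in its arguments and the data. We write $P^*$ and $E^*$ for conditional probability and expectation, and set
$$U_{nm}^*=\frac1m\sum_{1\le j\ne l\le m}\widehat h_n(X_j^*,X_l^*).$$
The bootstrap is *consistent at size $m_n$* if
$$\sup_x\big|P^*(U^*_{nm_n}\le x)-P(U_n\le x)\big|\xrightarrow{P}0 .$$
A starred condition means the same condition for $(\widehat P_n,\widehat h_n)$, with every limit taken in probability.

**Theorem 2.1.** *Assume (A1) and (A2\*). The bootstrap is consistent at size $n$ if and only if (B1\*)–(B3\*) hold.*

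**Theorem 2.2.** *Assume only (A1), and fix $\tau\in(0,1)$. The following are equivalent.*

*(a) The bootstrap is consistent at the sizes $n$ and $\lfloor\tau n\rfloor$.*

*(b) It is consistent at every size $m_n$ with $m_n/n$ bounded away from $0$ and $\infty$.*

*(c) Conditions (B1\*)–(B4\*) hold.*

**Remark 2.** Theorem 2.1 contains [3, Theorem 2.1], whose assumptions imply (B1\*)–(B3\*) by Lemma 4.3 and (4.6) below. It also identifies how much degeneracy is needed. For instance, if (A2\*) holds and $|\widehat h_n|\le1$, the truncation has no effect and consistency is equivalent to (B2\*) alone.

**Remark 3.** The second size in Theorem 2.2 cannot be omitted. The law of $Z$ is infinitely divisible. Let $P_n$ be its $n$th convolution root and let $h_n(x,y)=n(x+y)/(2n-2)$. Then $U_{nn}$ has exactly the law of $Z$, while the limit law of $U_{n\lfloor\tau n\rfloor}$ has variance $\tau EZ^2$.

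Next we consider
$$V_n=\frac1n\sum_{j,l=1}^nh_{jl},\qquad V_n^*=\frac1n\sum_{j,l=1}^n\widehat h_n(X_j^*,X_l^*).$$
Write $\widehat d_n(x)=\widehat h_n(x,x)$ and assume:

**(A3\*)** $E|h_{11}|<\infty$, and $P^*(|\widehat d_n(X_1^*)|>\epsilon n)\xrightarrow{P}0$ for every $\epsilon>0$.

With $\vartheta=Eh_{11}$ we have $V_n\xrightarrow{d}Z+\vartheta$. We call $V_n^*$ consistent if $\sup_x|P^*(V_n^*\le x)-P(V_n\le x)|\xrightarrow{P}0$.

**Theorem 2.3.** *Assume (A1), (A2\*) and (A3\*).*

*(i) $V_n^*$ is consistent if and only if (B1\*)–(B3\*) hold for the kernel*
$$\widehat h_n^V(x,y)=\widehat h_n(x,y)+\frac{\widehat d_n(x)+\widehat d_n(y)-2\vartheta}{2(n-1)}.$$

*(ii) If $\widehat h_n$ satisfies (B1\*)–(B3\*), then $V_n^*$ is consistent if and only if*
$$E^*[\widehat d_n(X_1^*)]_n\xrightarrow{P}\vartheta\qquad\text{and}\qquad n^{-1}E^*[\widehat d_n(X_1^*)]_n^2\xrightarrow{P}0.\tag{2.1}$$

**Remark 4.** The moment condition on the bootstrap diagonal in [3, Theorem 2.2] is $E^*\widehat d_n(X_1^*)\to\vartheta$. This is insufficient if the diagonal changes sign. On $\mathbb R^2$, take $h(x,y)=x_1y_1+x_21\{x=y\}$, $X_1=(\xi,0)$ and $X_1^*=(\xi,\eta_n)$. Here $\xi$ is standard normal, and $\eta_n$ is independent of $\xi$, equal to $\pm n$ with probability $1/(2n)$ each and to $0$ otherwise.

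The discontinuities of $h$ lie in $\{x=y,\ x_2\ne0\}$, and all assumptions of that theorem hold. Yet $V_n\xrightarrow{d}\chi_1^2$, whereas the limit of $V_n^*$ contains an additional independent symmetrized Poisson variable. The second part of (2.1) detects this. The problem does not arise for nonnegative diagonals, such as the one in the application in [3].

## 3. A test of symmetry with a heavy-tailed resampling law

The energy statistic for testing symmetry about zero [16] is, up to normalization, the V-statistic with kernel
$$h(x,y)=\tfrac12(|x+y|-|x-y|)=\operatorname{sgn}(xy)\min(|x|,|y|).$$
Suppose that the data are standard normal, that $\widehat h_n=h$, and that we resample from a fitted contamination model
$$\widehat P_n=(1-\widehat\epsilon_n)\,\mathcal N(0,1)+\widehat\epsilon_n\,\mathrm{Cauchy}(0,1),\qquad \widehat\epsilon_n\in[0,1],\quad\widehat\epsilon_n\xrightarrow{P}0.$$
Whenever $\widehat\epsilon_n>0$, both $E^*h^2(X_1^*,X_2^*)$ and $E^*h(X_1^*,X_1^*)$ are infinite. The $L^2$ conditions of [3,6] therefore fail. Our results give the exact accuracy required of $\widehat\epsilon_n$.

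**Proposition 3.1.** *In this model, the bootstrap for $U_n$ is consistent at size $n$ if and only if $\widehat\epsilon_n\sqrt{\log n}\xrightarrow{P}0$. When this holds, $V_n^*$ is consistent if and only if $\widehat\epsilon_n\log n\xrightarrow{P}0$.*

Any polynomial rate thus suffices for both statistics. At the rate $(\log n)^{-3/4}$, the bootstrap is valid for the U-statistic and invalid for the V-statistic.

## 4. Proofs

### 4.1. Notation

We work with the triangular scheme, write $X_j$ for $X_{nj}$, and often suppress $n$. The symbols $h_{jl}$ keep their meaning. Put $\mu=nP_n$. The norms of $L^2(\mu)$ and $L^2(\mu^2)$ are denoted by $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$-norm of a random variable. Kernels are always symmetric and measurable.

For a kernel $f$ let $T_m(f)=\sum_{1\le j\ne l\le m}f(X_j,X_l)$. With $f_n=h_n/n$ we have $U_{nm}=(n/m)T_m(f_n)$. Define
$$\Delta(f,g)=\inf_B\big\{\mu(B)+\mu^2(\{f\ne g\}\cap(B^c\times B^c))\big\},$$
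where $B$ runs over measurable sets. A union bound gives
$$P(T_m(f)\ne T_m(g))\le(1\vee m/n)^2\Delta(f,g).$$

For a square-integrable kernel $f$ put
$$a_f(x)=\int f(x,y)\,\mu(dy),\qquad c_f=\int a_f\,d\mu,\qquad\rho_f(x)=\|f(x,\cdot)\|,$$
$$\alpha(f)=\int f^4d\mu^2,\qquad\beta(f)=\int\rho_f^4\,d\mu,\qquad t_r(f)=\int f(x_1,x_2)\cdots f(x_r,x_1)\,d\mu^r .$$
For $r\ge2$, $t_r(f)$ is the trace of the $r$th power of the integral operator with kernel $f$. Hence
$$|t_r(f)-t_r(g)|\le r\|f-g\|\max(\|f\|,\|g\|)^{r-1}.\tag{4.1}$$

The kernel $\bar f=\bar h_n/n$ satisfies $|\bar f|\le1$ and $\rho_{\bar f}\le1$. Condition (B2) says that $c_{\bar f}\to0$ and $\|a_{\bar f}\|\to0$. Condition (B3) says that $t_2(\bar f)=\|\bar f\|^2\to\sum\lambda_\nu^2$. Condition (B4) says that $\beta(\bar f)\to0$ and $t_r(\bar f)\to\sum\lambda_\nu^r$ for $r\ge3$.

Let $b_f=a_f-c_f/n$. The kernel $f^\circ(x,y)=f(x,y)-(b_f(x)+b_f(y))/n-c_f/n^2$ is degenerate, and Hoeffding's decomposition gives
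$$T_m(f)=\frac{m(m-1)}{n^2}c_f+\frac{2(m-1)}n\sum_{j\le m}b_f(X_j)+T_m(f^\circ),\tag{4.2}$$
$$\operatorname{Var}T_m(f)=\frac{4m(m-1)^2}{n^3}\|b_f\|^2+\frac{2m(m-1)}{n^2}\|f^\circ\|^2.\tag{4.3}$$
Moreover, $\|a_f\|^2=\|b_f\|^2+c_f^2/n$ and $\|f-f^\circ\|^2=2\|b_f\|^2/n+c_f^2/n^2$. Thus, if $c_f\to0$ and $\|a_f\|\to0$, then
$$\|f-f^\circ\|\to0\quad\text{and}\quad\|T_m(f)-T_m(f^\circ)\|_2\to0\ \text{ for }m=O(n).\tag{4.4}$$

Finally, let $\Psi(u)=u^2\wedge u^4$ and define the Lindeberg functional
$$L(f)=\int\Psi(f)\,d\mu^2+\int\Psi(\rho_f)\,d\mu .$$
Since $\Psi(u+v)\le16\Psi(u)+4v^2$,
$$L(f)\le16L(g)+8\|f-g\|^2.\tag{4.5}$$
With $Y=n^2g^2(X_1,X_2)$ and $Y'=E(Y\mid X_1)$ we have $L(g)=EY(1\wedge Y/n^2)+EY'(1\wedge Y'/n)$. Consequently,
$$ng_n(X_1,X_2)\xrightarrow{d}h_{12}\ \text{ and }\ \|g_n\|^2\to Eh_{12}^2\quad\Longrightarrow\quad L(g_n)\to0,\tag{4.6}$$
because the premises make the sequences $Y$ and $Y'$ uniformly integrable.

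### 4.2. From convergence in law to convergence of moments

We use two known inequalities. For a degenerate kernel $k$ and $p\ge2$,
$$E|T_n(k)|^p\le C_p\Big(\|k\|^p+\int\rho_k^p\,d\mu+\int|k|^pd\mu^2\Big);\tag{4.7}$$
see [17, Sect. 2], combined with decoupling [18, Theorem 3.1.1]. For the partial sums $S_j$ of i.i.d. variables, Montgomery-Smith [19] proved that
$$P\big(\max_{j\le n}|S_j|>30t\big)\le9P(|S_n|>t).\tag{4.8}$$

**Lemma 4.1.** *There are absolute constants $\delta_0,C>0$ with the following property. Let $n\ge2$, $q\ge2$, $0<\delta\le\delta_0$, and let $f$ be any kernel with $P(|T_n(f)|>1)\le\delta$. Then there is a bounded kernel $g$ such that*
$$\Delta(f,g)\le C\delta\qquad\text{and}\qquad\|T_n(g)\|_p\le C_{p,q}\,\delta^{-1/q}\ \text{ for all }p\ge2.$$

**Proof.** *Step 1: a square function.* Let $N=\lfloor n/2\rfloor$, so that $n\le3N$. Put
$$D((x,x'),(y,y'))=f(x,y)-f(x',y)-f(x,y')+f(x',y').$$
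Let $W_i,W_j'$ ($i,j\le N$) be independent with law $P_n^2$, and set $D_{ij}=D(W_i,W_j')$ and $\Sigma=\sum_{i,j}D_{ij}^2$.

Choose two disjoint blocks of $N$ observations, and replace neither, one or both by independent copies. The alternating sum of the four resulting versions of $T_n(f)$ has the law of $2\sum D_{ij}$. Hence $P(|\sum D_{ij}|>2)\le4\delta$.

Exchanging the two coordinates of an argument changes the sign of $D$. So $\sum D_{ij}$ has the law of $R=\sum\varepsilon_i\varepsilon_j'D_{ij}$, with independent random signs. Given the $D_{ij}$, the variable $R$ has second moment $\Sigma$ and fourth moment at most $9\Sigma^2$. By the Paley–Zygmund inequality, $R^2\ge\Sigma/2$ with conditional probability at least $1/36$. Therefore
$$P(\Sigma>9)\le144\delta.\tag{4.9}$$

*Step 2: truncated moments.* Let $\sigma(w)=NE(D^2(w,W_1')\wedge9)$ and $H=\{\sigma>36\}$. For $w\in H$, Chebyshev's inequality gives
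$$P\Big(\sum_j\big(D^2(w,W_j')\wedge9\big)\le9\Big)\le\frac{9\sigma(w)}{(\sigma(w)-9)^2}<\frac12 .$$
By (4.9), some $W_i$ lies in $H$ with probability at most $288\delta$. For small $\delta_0$ this yields $NP_n^2(H)\le C\delta$.

Let $\zeta_1=(D^2\wedge9)1_{H^c\times H^c}$ and $\zeta_2=1\{D^2>9\}1_{H^c\times H^c}\le\zeta_1$. Put $\Sigma_s=\sum_{i,j}\zeta_s(W_i,W_j')$ for $s=1,2$. Only terms with a common index are correlated, so
$$\operatorname{Var}\Sigma_s\le(9+36+36)E\Sigma_s.$$
Since $\Sigma_1\le\Sigma$, (4.9) and Chebyshev's inequality give $E\Sigma_1\le C$. Also,
$$144\delta\ge P(\Sigma_2>0)\ge\frac{E\Sigma_2}{81+E\Sigma_2},$$
so $E\Sigma_2\le C\delta$.

*Step 3: the degenerate part.* For points $x',y'$ define
$$B=\{x:(x,x')\in H\text{ or }(x,y')\in H\},\qquad \psi_0(x,y)=D((x,x'),(y,y')),\qquad \psi_1=[\psi_0]_31_{B^c\times B^c}.$$
By Step 2, Fubini's theorem and Markov's inequality, we can fix $x',y'$ such that
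$$\mu(B)\le C\delta,\qquad\mu^2(\{|\psi_0|>3\}\cap(B^c\times B^c))\le C\delta,\qquad\|\psi_1\|\le C.$$
We have $\psi_0(x,y)-\psi_0(x,z)=D((x,x'),(y,z))$. For $x\notin B$ it follows that
$$2n\operatorname{Var}\psi_1(x,X_1)=nE\big(\psi_1(x,X_1)-\psi_1(x,X_2)\big)^2\le12\sigma(x,x')+18\mu(B)\le C.$$
For $x\in B$ the variance is zero. In the same way, $n\operatorname{Var}\psi_1(X_1,y)\le C$ for all $y$.

Let $\psi(x,y)=(\psi_1(x,y)+\psi_1(y,x))/2$ and $k=\psi^\circ$. Then $|k|\le12$, $\|k\|\le C$, and
$$\rho_k(x)\le(n\operatorname{Var}\psi(x,X_1))^{1/2}+n^{-1/2}\|\psi\|\le C.$$
By (4.7), $\|T_n(k)\|_p\le C_p$ for all $p\ge2$.

*Step 4: the additive part.* Both $f-\psi_0$ and $\psi-k$ are sums of a function of $x$ and a function of $y$. Hence there is a real measurable function $\ell$ such that
$$f(x,y)=k(x,y)+\frac{\ell(x)+\ell(y)}{2(n-1)}\tag{4.10}$$
whenever $x,y\notin B$ and $|\psi_0(x,y)|\vee|\psi_0(y,x)|\le3$. So $T_n(f)=T_n(k)+\sum_j\ell(X_j)$ outside an event of probability at most $C\delta$.

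Choose $s=C_q\delta^{-1/q}$ so large that $P(|T_n(k)|>s-1)\le\delta$. Then $P(|\sum_j\ell(X_j)|>s)\le C\delta$, with $C$ absolute. By (4.8), $P(\max_j|\ell(X_j)|>60s)\le C\delta$, and thus $\mu(|\ell|>60s)\le C\delta$.

It follows that $S=\sum_{j\le n}[\ell(X_j)]_{60s}$ satisfies $P(|S|>s)\le C\delta$. Rosenthal's inequality gives $\|S\|_p\le C_p(\|S\|_2+s)$. If $\|S\|_2>2s$, the case $p=4$ and the Paley–Zygmund inequality would bound $P(|S|>s)$ below by an absolute positive constant. This is impossible for small $\delta_0$, so $\|S\|_p\le C_ps$.

Now take for $g$ the right-hand side of (4.10), with $[\ell]_{60s}$ in place of $\ell$. □

**Lemma 4.2.** *If $T_n(f_n)\xrightarrow{d}Z$, there are bounded kernels $g_n$ with $\Delta(f_n,g_n)\to0$ and*
$$\sup_n\max_{m\le n}\big(\|T_m(g_n)\|_p+\|T_m(g_n^\circ)\|_p\big)<\infty\qquad\text{for all }1\le p<\infty.$$

**Proof.** Fix $p\in\mathbb N$ and put $q=4p+2$. For large $t$ we have $P(|Z|\ge t)<t^{-q}\le\delta_0$. For large $n$, Lemma 4.1 then applies to $f_n/t$. After rescaling, it yields kernels $g_n'$ with $\Delta(f_n,g_n')\le Ct^{-q}$ and $\|T_n(g_n')\|_{2p}\le C_pt^2$.

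Write $T=T_n(f_n)$ and $T'=T_n(g_n')$. For $r=1,\dots,p$, the Cauchy–Schwarz inequality gives
$$E|T'|^r\le E(|T|\wedge|T'|)^r+C_pt^{2p-q/2}.$$
For fixed $t$ the variables $|T'|^r$ are uniformly integrable. Hence $\limsup_nE|T'|^r\le E|Z|^r+C_p/t$.

Choosing $t=t(p)$ large, we obtain $\Delta(f_n,g_n')\le1/p$ and $E|T'|^r\le E|Z|^r+1$ for all $r\le p$ and $n\ge n(p)$. Letting $p$ grow slowly with $n$ gives kernels $g_n$ with $\Delta(f_n,g_n)\to0$ and all moments of $T_n(g_n)$ bounded.

Let $A$ contain each index $j\le n$ independently with probability $\pi$. Let $R_\pi$ be the average over $A$ of $E(T_n(g_n)\mid X_j,\,j\in A)$. Then $\|R_\pi\|_p\le\|T_n(g_n)\|_p$, and $R_\pi$ is obtained by multiplying the three terms of (4.2) by $1,\pi,\pi^2$. Taking $\pi=0,\frac12,1$ shows that each term is bounded in $L^p$ when $m=n$. Conditioning on $X_1,\dots,X_m$ extends this to $m\le n$. □

The next lemma transfers properties of these auxiliary kernels to the explicit truncation $\bar f$. Call a sequence $g=g_n$ of square-integrable kernels *regular* if
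$$c_g\to0,\qquad\|a_g\|\to0,\qquad\|g\|^2\to Eh_{12}^2,\qquad L(g)\to0.$$

**Lemma 4.3.** *If $g$ is regular and $\Delta(f_n,g)\to0$, then $\|\bar f-g\|\to0$, $\beta(\bar f)\to0$, and (B1)–(B3) hold.*

**Proof.** Choose sets $B$ with $\mu(B)\to0$ and $\mu^2(\{f_n\ne g\}\cap(B^c\times B^c))\to0$. Put $e=([f_n]_1-g)1_{B^c\times B^c}$. Since $\mu^2(|g|>1)\le L(g)$, the kernel $e$ vanishes outside a set $F$ with $\mu^2(F)\to0$. Thus
$$\|e\|^2\le4\mu^2(F)+2L(g)\to0,\qquad\int|e|\,d\mu^2\le\mu^2(F)^{1/2}\|e\|\to0.\tag{4.11}$$
On $B^c$ we have
$$\rho_{[f_n]_1}\le\rho_g+\rho_e+\mu(B)^{1/2},\qquad|a_{[f_n]_1}|\le|a_g|+|a_e|+\mu(B)+\mu(B)^{1/2}\rho_g.$$
The functions $\rho_g,\rho_e,a_g,a_e$ all tend to zero in $\mu$-measure. Since $G_n=\{|a_{[f_n]_1}|\le1,\ \rho_{[f_n]_1}\le1\}$, we get $\mu(G_n^c)\to0$, which is (B1).

Enlarge $B$ so that it contains $G_n^c$; this preserves (4.11). Then $d=\bar f-g$ equals $e$ on $B^c\times B^c$, and
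$$\|d\|^2\le\|e\|^2+2\int_B(1+\rho_g)^2d\mu\le\|e\|^2+8\mu(B)+4L(g)\to0.$$
This proves (B3). By (4.5), it also gives $\beta(\bar f)\le L(\bar f)\to0$.

For (B2), note that $|a_{\bar f}|\le1+\mu(G_n^c)$ is bounded. For $x\notin B$,
$$a_{\bar f}(x)=a_g(x)+\int_Bd(x,y)\,\mu(dy)+a_e(x).$$
The first two terms tend to zero in $L^2(\mu)$, while $a_e$ and $a_{\bar f}1_B$ tend to zero in $L^1(\mu)$. Multiplying by $a_{\bar f}$ and integrating gives $\|a_{\bar f}\|^2\le o(1)\|a_{\bar f}\|+o(1)$. Hence $\|a_{\bar f}\|\to0$. Finally,
$$c_d=\int e\,d\mu^2+2\int_Ba_d\,d\mu-\int_{B\times B}d(x,y)\,\mu(dx)\mu(dy)\to0$$
by (4.11) and the Cauchy–Schwarz inequality. So $c_{\bar f}\to0$. □

### 4.3. Two lemmas on degenerate kernels

For a degenerate square-integrable kernel $k$, write $k=\sum_\nu\kappa_\nu\phi_\nu\otimes\phi_\nu$, with $\kappa_\nu\ne0$ and centred functions $\phi_\nu$ that are orthonormal in $L^2(\mu)$. Then $\rho_k^2=\sum_\nu\kappa_\nu^2\phi_\nu^2$ almost everywhere. The first lemma is of a standard type; cf. [9,13,14].

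**Lemma 4.4.** *Let $k=k_n$ be degenerate, with $\|k\|$ bounded and $\alpha(k)+\beta(k)\to0$. Let $m/n$ be bounded away from $0$ and $\infty$. Then $(n/m)T_m(k)\xrightarrow{d}Z$ if and only if $t_r(k)\to\sum\lambda_\nu^r$ for all $r\ge2$.*

**Proof.** Let $\xi_j=(\sqrt n\,\phi_\nu(X_j))_\nu$ and $Q(u,v)=\sum\kappa_\nu u_\nu v_\nu$, where the series below converge in $L^2$. Then $(n/m)T_m(k)=m^{-1}\sum_{j\ne l}Q(\xi_j,\xi_l)$. Replace the $\xi_j$ one at a time by independent sequences $\Gamma_j$ of independent standard normal variables.

At step $j$ the affected part is $D=2m^{-1}\sum_{l\ne j}Q(\eta_j,\eta_l)$, where each $\eta_l$ is $\xi_l$ or $\Gamma_l$. Given $(\eta_l)_{l\ne j}$, its first two moments are the same for both choices of $\eta_j$. Also $ED^2\le C/n$. Using $\|k\|^4\le n\beta$, we obtain
$$E\Big(\sum_\nu\kappa_\nu^2\eta_{j\nu}^2\Big)^2\le3n\beta,\qquad EQ^4(\eta_j,\eta_l)\le n^2\alpha+9n\beta.$$
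Given $\eta_j$, the summands of $D$ are independent and centred. Hence $ED^4\le C(\alpha+\beta)/n$, and so $E|D|^3\le C(\alpha+\beta)^{1/2}/n$. By Taylor's formula, the $m$ replacements change the characteristic function at $t$ by at most $C|t|^3(\alpha+\beta)^{1/2}$.

The resulting Gaussian statistic is
$$\sum_\nu\kappa_\nu\Big\{\Big(m^{-1/2}\sum_j\Gamma_{j\nu}\Big)^2-m^{-1}\sum_j\Gamma_{j\nu}^2\Big\}.$$
It is within $L^2$-distance $(2/m)^{1/2}\|k\|$ of a copy of $Z(k)=\sum\kappa_\nu(Z_\nu^2-1)$. For $r\ge2$, the $r$th cumulant of $Z(k)$ is $2^{r-1}(r-1)!\,t_r(k)$, which is bounded in $n$. The law of $Z$ is determined by its moments. Hence $Z(k)\xrightarrow{d}Z$ if and only if all these cumulants converge to those of $Z$. □

For a bounded degenerate kernel $k$, put
$$\gamma(k)=\int k^2(x,y)k(x,z)k(y,z)\,d\mu^3,\qquad\pi_r=\frac{m(m-1)\cdots(m-r+1)}{n^r}.$$
In the expansion of $ET_m(k)^4$, a term vanishes if some index occurs only once. Counting the remaining terms, as in [12], gives
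$$ET_m(k)^4=8\pi_2\,\alpha+48\pi_3\,(\beta+2\gamma)+\pi_4\big(48\,t_4(k)+12\|k\|^4\big).\tag{4.12}$$
The term $\gamma$ may be negative. We show that it is negligible if the moments grow like those of a variable with exponential tails.

**Lemma 4.5.** *Let $k=k_n$ be bounded degenerate kernels with $\limsup_n\|T_n(k)\|_p\le C_0p$ for all $p\ge2$. Then $\alpha(k)$ and $\beta(k)$ are bounded, and $\gamma(k)\to0$.*

**Proof.** By (4.3), $\|k\|$ is bounded. Since $|\gamma|\le\alpha^{1/2}\|k\|^2$ and $t_4(k)\ge0$, formula (4.12) with $m=n$ shows that $\alpha$ and $\beta$ are bounded.

Let $K$ be the integral operator with kernel $k$. Fix $p\ge2$, and put $q=p/(p-1)$ and $\Phi(s)=(1+s)^q-1-qs$. For functions $u=u_n\ge0$ with $\|u\|$ bounded, let $\bar u=Eu(X_1)$, which tends to zero, and
$$M=\prod_{j\le n}\frac{1+u(X_j)}{1+\bar u}.$$
Degeneracy gives $E[T_n(k)M]=(1-1/n)(1+\bar u)^{-2}\langle u,Ku\rangle$. Since $(1+\bar u)^q\ge1+q\bar u$, we have
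$$EM^q\le\big(1+E\Phi(u(X_1))\big)^n\le\exp\int\Phi(u)\,d\mu.$$
Hölder's inequality therefore yields
$$\limsup_n|\langle u,Ku\rangle|\le C_0\,p\,\limsup_n\exp\int\Phi(u)\,d\mu.\tag{4.13}$$

Let $A=A_n$ be sets with $\mu(A)$ bounded, and let $v=v_n\ge0$ satisfy $\|v\|\le1$. Put $u_1=p^{3/4}1_A$ and $u_2=p^{1/2}v$. On $[0,\infty)$ the function $\Phi$ is increasing, and
$$\Phi(s)\le2s^2/p,\qquad\Phi(s)\le(1+s)\big((1+s)^{1/(p-1)}-1\big).$$
The second bound shows that $\Phi(2p^{3/4})$ is bounded in $p$. So for each $u\in\{u_1,u_2,u_1+u_2\}$,
$$\int\Phi(u)\,d\mu\le\int\big(\Phi(2u_1)+\Phi(2u_2)\big)d\mu\le\Phi(2p^{3/4})\mu(A)+8\le C,$$
with $C$ independent of $p$ and $n$. Polarization in (4.13) gives $p^{5/4}\limsup_n|\langle1_A,Kv\rangle|\le Cp$. Letting $p\to\infty$, we conclude that
$$\langle1_A,Kv\rangle\to0.\tag{4.14}$$
By splitting $v$ into its positive and negative parts, this extends to all $v$ with $\|v\|\le1$.

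Fix $\eta,\epsilon>0$, and for each $n$ let $\phi$ be any $\phi_\nu$ with $|\kappa_\nu|>\eta$. The sets $\{\phi>\epsilon\}$ and $\{\phi<-\epsilon\}$ have measure at most $\epsilon^{-2}$. If $A$ is either of them, then $\eta\epsilon\mu(A)\le|\langle1_A,K\phi\rangle|$. By (4.14), $\mu(|\phi|>\epsilon)\to0$.

Since $|\phi|\le\rho_k/\eta$, the function $w=\phi1\{|\phi|>\epsilon\}$ satisfies
$$\|w\|^2\le\eta^{-2}\big(\beta\,\mu(|\phi|>\epsilon)\big)^{1/2}\to0.$$
Moreover, $|\langle k^2,\phi\otimes\phi\rangle|\le\epsilon^2\|k\|^2+2\alpha^{1/2}\|w\|$. As $\epsilon$ is arbitrary, $\langle k^2,\phi\otimes\phi\rangle\to0$.

Finally, $\gamma=\sum_\nu\kappa_\nu^2\langle k^2,\phi_\nu\otimes\phi_\nu\rangle$. At most $\|k\|^2/\eta^2$ terms have $|\kappa_\nu|>\eta$, and their sum tends to zero. The other terms contribute at most $\alpha^{1/2}\eta\|k\|$ in absolute value. Let $\eta\to0$. □

### 4.4. Proofs of the results in Sections 2 and 3

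**Proof of Lemma 2.1.** *(i)* We first show that $\alpha(\bar f)\to0$. Write $\bar f=\sum\kappa_\nu\phi_\nu\otimes\phi_\nu$ for its spectral expansion. By (B3) and (B4), the measures $\sum\kappa_\nu^2\delta_{\kappa_\nu}$ have uniformly bounded support, and their moments converge to those of $\sum\lambda_\nu^2\delta_{\lambda_\nu}$. So they converge weakly to this measure, which has no atom at zero.

Let $f^\eta$ be the part of the expansion with $|\kappa_\nu|>\eta$. It follows that
$$\lim_{\eta\to0}\limsup_n\|\bar f-f^\eta\|=0.$$
By the Cauchy–Schwarz inequality, $|f^\eta(x,y)|\le\eta^{-1}\rho_{\bar f}(x)\rho_{\bar f}(y)$. Since $|\bar f|\le1$,
$$\alpha(\bar f)=\int\Psi(\bar f)\,d\mu^2\le16\eta^{-4}\beta(\bar f)^2+4\|\bar f-f^\eta\|^2.$$
Hence $\alpha(\bar f)\to0$. On $G_n\times G_n$, the inequality $f_n\ne\bar f$ forces $|\bar f|=1$. Therefore
$$\Delta(f_n,\bar f)\le\mu(G_n^c)+\alpha(\bar f)\to0.\tag{4.15}$$

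Let $k=\bar f^{\,\circ}$. By (B2), (4.4) and (4.15), $T_m(f_n)-T_m(k)\to0$ in probability. By (4.1), $t_r(k)\to\sum\lambda_\nu^r$ for $r\ge2$. Also, $\alpha(k)\le C\alpha(\bar f)$ and $\rho_k\le\rho_{\bar f}+n^{-1/2}\|\bar f\|$, so $\alpha(k)+\beta(k)\to0$. Lemma 4.4 proves (i).

*(ii), sufficiency.* By (A2) and (B1), $P(\bar h_{12}\ne h_n(X_1,X_2))\to0$. So (A2) holds for $\bar h_n$. By (B3), the variables $\bar h_{12}^2$ are uniformly integrable, and (4.6) gives $\beta(\bar f)\le L(\bar f)\to0$. For fixed $M$, (A2) implies
$$E[\bar h_{12}]_M\cdots[\bar h_{r1}]_M\to E[h_{12}]_M\cdots[h_{r1}]_M.$$
By (4.1) and uniform integrability we may let $M\to\infty$. Thus (B4) holds, and (i) applies.

*(ii), necessity.* Take $g=g_n$ from Lemma 4.2. Then $T_n(g)$ converges to $Z$ in law and with all moments. By (4.2) and (4.3),
$$c_g\to0,\qquad4\|b_g\|^2+2\|g^\circ\|^2\to2Eh_{12}^2.\tag{4.16}$$
In particular, $\|g-g^\circ\|\to0$. Since $\Delta(f_n,g)\to0$, (A2) gives $ng(X_1,X_2)\xrightarrow{d}h_{12}$. By Fatou's lemma, $\liminf\|g\|^2\ge Eh_{12}^2$.

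Together with (4.16), this forces $\|b_g\|\to0$ and $\|g\|^2\to Eh_{12}^2$. By (4.6), $g$ is regular. Lemma 4.3 yields (B1)–(B3).

*(iii)* Take $g$ from Lemma 4.2 again, so that (4.16) holds, and let $m=\lfloor\tau n\rfloor$. Now $T_m(g)$ converges to $\tau Z$ in law and with all moments. By (4.3),
$$4\tau\|b_g\|^2+2\|g^\circ\|^2\to2Eh_{12}^2.$$
Comparison with (4.16) gives $\|b_g\|\to0$ and $\|g^\circ\|^2\to Eh_{12}^2$.

Put $k=g^\circ$. By (4.4) and Lemma 4.2, $T_n(k)\to Z$ and $T_m(k)\to\tau Z$ in law and with all moments. Since $Z$ has an exponential moment, $\|Z\|_p\le C_0p$, and Lemma 4.5 applies. The last term in (4.12) cancels asymptotically in the following difference, and $\gamma(k)\to0$, so
$$\tau^{-4}ET_m(k)^4-ET_n(k)^4=8(\tau^{-2}-1)\,\alpha(k)+48(\tau^{-1}-1)\,\beta(k)+o(1).$$
The left-hand side tends to zero and both coefficients are positive. Hence $L(k)\le\alpha(k)+\beta(k)\to0$.

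Lemma 4.4 now gives $t_r(k)\to\sum\lambda_\nu^r$ for all $r\ge2$. Since $\|g-k\|\to0$, (4.5) shows that $g$ is regular. Lemma 4.3 and (4.1) yield (B1)–(B4). □

**Proof of Theorems 2.1 and 2.2.** Since $Z$ has a continuous law, consistency at size $m_n$ means that the conditional law of $U_{nm_n}^*$ converges to that of $Z$ in probability. After metrizing weak convergence, each of (A2\*), (B1\*)–(B4\*) and consistency at a given size states that countably many sequences of random variables tend to zero in probability.

To prove any of the asserted implications, start with an arbitrary subsequence. Pass to a further subsequence along which all premises hold almost surely. The proof of Lemma 2.1 is valid when $n$ runs through a subsequence, so the lemma applies to almost every realization of $(\widehat P_n,\widehat h_n)$. The conclusion thus holds almost surely along this subsequence, and hence in probability along the full sequence.

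Part (ii) of the lemma gives Theorem 2.1. Parts (iii) and (i) give (a)⇒(c) and (c)⇒(b) in Theorem 2.2, and (b)⇒(a) is trivial. □

**Proof of Theorem 2.3.** By the same subsequence argument, it suffices to treat nonrandom schemes, and we drop the hats. The kernel $h_n^V$ satisfies (A2), because $d_n(X_1)/n\to0$ in probability. Its U-statistic at size $n$ is
$$U_{nn}+\frac1n\sum_{j\le n}d_n(X_j)-\vartheta,$$
which is the V-statistic minus $\vartheta$. So (i) follows from Lemma 2.1(ii).

For (ii), the classical degenerate convergence criterion for null arrays [20, Chapter 5] shows that (2.1) is equivalent to
$$\frac1n\sum_{j\le n}d_n(X_j)\xrightarrow{P}\vartheta.\tag{4.17}$$
Since $U_{nn}\xrightarrow{d}Z$, (4.17) implies consistency of the V-statistic.

Conversely, suppose that the V-statistic is consistent. Then $h_n$ and $h_n^V$ both satisfy (B1)–(B4). Let $\bar f$ and $\bar f^V$ be their normalized truncations. The variables $n(\bar f^V-\bar f)(X_1,X_2)$ tend to zero in probability and have uniformly integrable squares. Hence $\|\bar f^V-\bar f\|\to0$. By (B2), (4.2) and (4.3), $T_n(\bar f^V)-T_n(\bar f)\to0$ in $L^2$. Applying (4.15) to both kernels gives (4.17). □

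**Proof of Proposition 3.1.** Assumption (A1) is clear. Assumptions (A2\*) and (A3\*) hold because $\widehat P_n$ tends to $\mathcal N(0,1)$ in total variation, in probability. Put
$$w_n(t)=P^*(|X_1^*|>t)=(1-\widehat\epsilon_n)P(|Z_1|>t)+\widehat\epsilon_n\,\frac2\pi\arctan\frac1t .$$
By symmetry, $E^*[h(x,X_1^*)]_n=0$ for all $x$. Furthermore,
$$E^*[h(x,X_1^*)]_n^2\le E^*[X_1^*]_n^2=\int_0^n2t\,w_n(t)\,dt\le1+\frac{4n\widehat\epsilon_n}{\pi}=o_P(n).\tag{4.18}$$
So $G_n=\mathbb R$ with probability tending to one, and (B1\*) and (B2\*) hold. On this event,
$$E^*\bar h_{12}^2=\int_0^n2t\,w_n^2(t)\,dt=Eh_{12}^2+\frac8{\pi^2}\,\widehat\epsilon_n^{\,2}\log n+o_P(1).$$
Theorem 2.1 gives the first assertion.

Since $h(x,x)=|x|$, (4.18) verifies the second part of (2.1). For the first part,
$$E^*(|X_1^*|\wedge n)=\int_0^nw_n(t)\,dt=\vartheta+\frac2\pi\,\widehat\epsilon_n\log n+o_P(1).$$
The second assertion follows from Theorem 2.3(ii). □
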